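\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rd}{{\R^d}}
\newcommand{\Rtd}{{\R^{2d}}}
\newcommand{\ltd}{L^2(\R^d)}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\title[Non-uniqueness in sampled STFT phase retrieval]{A short proof of non-uniqueness in \\ sampled STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs and Liehr proved that, whatever the window, the modulus of the short-time Fourier transform (STFT) on a symplectic image of $\Rd\times\Lambda$, with $\Lambda$ a lattice, fails to determine all functions in $\ltd$ up to a global phase. We derive their theorem from one change of variables in the integral defining the STFT. On the sampling set, two time-frequency shifts $\phi_0,\phi_u$ of the reflected window have STFTs which are real up to a common unimodular factor, so $\phi_0+i\phi_u$ and $\phi_0-i\phi_u$ cannot be told apart. The proof needs no metaplectic operators, Plancherel theorem or complex analysis. It also removes the symplectic hypothesis, and therefore applies to every lattice in $\Rtd$.
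\end{abstract}

\maketitle

\section{Introduction}

A window $g\in\ltd$ and a set $\cL\subseteq\Rtd$ generate the Gabor system $\{e^{2\pi i\omega\cdot t}g(t-x):(x,\omega)\in\cL\}$. The inner products of $f\in\ltd$ with this system are the values on $\cL$ of the short-time Fourier transform (STFT)
\begin{equation}\label{eq:stft}
V_gf(x,\omega)=\int_\Rd f(t)\,\overline{g(t-x)}\,e^{-2\pi i\omega\cdot t}\,dt .
\end{equation}
For well-behaved windows and fine enough lattices, these values determine $f$ \cite{Groechenig}. In \emph{STFT phase retrieval} only the spectrogram $|V_gf|$ is observed. Write $f\sim h$ if $f=\nu h$ for some $\nu\in\C$ with $|\nu|=1$. The uniqueness question is whether
\begin{equation}\label{eq:unique}
|V_gf|=|V_gh| \text{ on } \cL \implies f\sim h \qquad (f,h\in\ltd).
\end{equation}

For $d=1$ and the Gaussian window, Alaifari and Wellershoff \cite{AW} showed that \eqref{eq:unique} fails on every lattice, and even on every family of equidistant parallel lines. Grohs and Liehr extended this to all windows in $L^2(\R)$ \cite{GL1}. They then treated all dimensions, for sampling sets with a symplectic structure \cite{GL2}. In the opposite direction, uniqueness can be restored by using several windows \cite{GLR} or, for a Gaussian times a polynomial, by passing to suitable irregular uniformly discrete sets \cite{DGLT}.

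The purpose of this note is to give a short and elementary proof of the main theorem of \cite{GL2}.

\subsection{Motivation: General lattices}

The proofs in \cite{AW,GL1,GL2} all move the sampling set into a standard position by a unitary operator. This is a fractional Fourier transform in \cite{AW,GL1} and a metaplectic operator in \cite{GL2}. The step accounts for much of the machinery, and it also limits the result, because these operators realize only symplectic changes of coordinates. For $d\geq2$, almost every lattice in $\Rtd$ lies outside the scope of \cite[Theorem 1.1]{GL2}; see Proposition \ref{prop:generic}. We avoid the step by computing in the original coordinates.

\subsection{Contributions}\label{sec:contributions}

A lattice in $\R^n$ is a set $A\Z^n$ with $A\in\GL_n(\R)$.

\begin{theorem}\label{thm:main}
Let $\cL\subseteq\Rtd$ be of one of the following forms:
\begin{enumerate}
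\item $\cL=S(\Rd\times\Lambda)$, where $S\in\GL_{2d}(\R)$ and $\Lambda\subseteq\Rd$ is a lattice;
\item $\cL=L\Z^{2d}$, where $L\in\GL_{2d}(\R)$.
\end{enumerate}
Then each $g\in\ltd$ admits $f_1,f_2\in\ltd$ with $|V_gf_1|=|V_gf_2|$ on $\cL$ and $f_1\nsim f_2$.
\end{theorem}

Theorem 1.1 of \cite{GL2} is the special case in which $S$ is symplectic and $L$ is a symplectic matrix times a block-diagonal one.

The counterexamples are explicit. For $u=(a,b)\in\Rd\times\Rd$ put
\begin{equation}\label{eq:defs}
\begin{split}
\phi_u(t)&\coloneqq e^{2\pi i b\cdot(t-a/2)}\,g(a-t),\\
\cH_u&\coloneqq\{(x,\omega)\in\Rtd: b\cdot x-a\cdot\omega\in\Z\}.
\end{split}
\end{equation}
For $u\neq0$ the set $\cH_u$ is a union of equidistant parallel hyperplanes, and each set in Theorem \ref{thm:main} lies in such a union.

\begin{theorem}\label{thm:explicit}
Let $0\neq g\in\ltd$, $0\neq u\in\Rtd$ and $f_\pm\coloneqq\phi_0\pm i\phi_u$. Then $|V_gf_+|=|V_gf_-|$ on $\cH_u$, and $f_+\nsim f_-$.
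\end{theorem}

The choice of functions is not new. Combining shifts of the reflected window and conjugating the coefficients is the idea of Grohs and Liehr \cite{GL1,GL2}. On their sampling sets, $f_\pm$ are two-term members of their family, and two-term Gaussian examples go back to \cite{AW}. Our contribution is the verification, which differs from that of \cite{GL2} in two places.
\begin{itemize}
\item Equality of the spectrograms is obtained in \cite[Theorem 3.1]{GL2} from the metaplectic representation, the symplectic covariance of the STFT, and a chain of Fourier identities. Here it comes from one substitution, which reduces it to $|r+ir'|=|r-ir'|$ for real $r,r'$. This is the familiar reason why real measurement vectors cannot do complex phase retrieval.
\item Non-equivalence is obtained in \cite[Theorems 3.5 and 3.8]{GL2} from the linear independence of translates, by way of the Fourier transform, zero sets of entire functions on $\C^d$, and the independence of characters. Here we need only that a nontrivial time-frequency shift has no eigenvector.
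\end{itemize}

The other results in the introduction of \cite{GL2} follow in a few more lines. Let $\cN(g,\cL)$ be the set of $f\in\ltd$ for which some $h\nsim f$ in $\ltd$ satisfies $|V_gh|=|V_gf|$ on $\cL$. Define $\cN_\R(g,\cL)$ in the same way with $f$ and $h$ real-valued. Both sets are cones, that is, they are invariant under positive scalars. We call a cone infinite-dimensional if its linear span is.

\begin{corollary}\label{cor:cone}
If $g\in\ltd$ and $\cL\subseteq\cH_u$ for some $u\neq0$, then the cone $\cN(g,\cL)$ is infinite-dimensional.
\end{corollary}

\begin{corollary}\label{cor:separable}
Let $g\in\ltd$. Assume that $\cL\subseteq\Lambda\times\Rd$ for a lattice $\Lambda\subseteq\Rd$, or that $\cL=L\Z^{2d}$ with $L\in\GL_{2d}(\Q)$.
\begin{enumerate}
\item There are $f_1\nsim f_2$ in $\ltd$ with $|V_gf_1|=|V_gf_2|$ on $\cL$ and $|f_1|=|f_2|$ on $\Rd$.
\item If $g$ is real-valued, then the cone $\cN_\R(g,\cL)$ is infinite-dimensional, and in particular nonempty.
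\end{enumerate}
\end{corollary}

These two corollaries contain Theorems 1.3--1.5, Corollary 1.6 and Theorem 1.7 of \cite{GL2}. Part (1) of Corollary \ref{cor:separable} is proved there only for real-valued windows.

\subsection{Outline}

Section \ref{sec:prelim} fixes notation and places the sampling sets inside the sets $\cH_u$. Theorems \ref{thm:main} and \ref{thm:explicit} are proved in Sections \ref{sec:spec}--\ref{sec:implications}, along with Corollary \ref{cor:cone}. Section \ref{sec:separable} proves Corollary \ref{cor:separable}. The appendix serves only to compare the scope of Theorem \ref{thm:main} with that of \cite{GL2}.

\section{Preliminaries}\label{sec:prelim}

Since $V_0f=0$ for all $f$, a counterexample for any nonzero window is also one for the zero window. From now on we therefore fix $0\neq g\in\ltd$.

\subsection{Time-frequency analysis}

For $u=(a,b)$ and $z=(x,\omega)$ we write
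$$
[u,z]\coloneqq b\cdot x-a\cdot\omega,\qquad \rho(u)h(t)\coloneqq e^{2\pi i b\cdot(t-a/2)}h(t-a).
$$
The time-frequency shift $\rho(u)$ is an isometry of $\ltd$, and $\phi_u=\rho(u)\phi_0$. For $y,\eta\in\Rd$ let
$$
W(y,\eta)\coloneqq\int_\Rd g\big(\tfrac y2-s\big)\,\overline{g\big(\tfrac y2+s\big)}\,e^{2\pi i\eta\cdot s}\,ds .
$$
Like \eqref{eq:stft}, this integral converges absolutely by the Cauchy--Schwarz inequality. Replacing $s$ by $-s$ conjugates the integrand, so \emph{$W$ is real-valued}. Up to scaling, $W$ is the Wigner distribution of $g$.

\subsection{Lattices}

\begin{lemma}\label{lem:geometry}
Every set $\cL$ in Theorem \ref{thm:main} is contained in $\cH_u$ for some $u\neq0$.
\end{lemma}

\begin{proof}
In case (1), write $\Lambda=B\Z^d$ and let $M=S\,\mathrm{diag}(I_d,B)$. In case (2), let $M=L$. The last coordinate of $M^{-1}z$ is a nonzero linear function of $z$ with integer values on $\cL$. Every nonzero linear function on $\Rtd$ has the form $[u,\cdot\,]$ with $u\neq0$.
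\end{proof}

\section{Main results}

\subsection{Spectrogram equalities}\label{sec:spec}

The following identity is a shifted form of the classical relation between the STFT and the Wigner distribution \cite[Section 4.3]{Groechenig}. It reflects the observation of Grossmann and Royer \cite{Grossmann,Royer} that the Wigner distribution is the expectation of a reflection.

\begin{lemma}\label{lem:real}
For all $u\in\Rtd$ and $z=(x,\omega)\in\Rtd$,
\begin{equation}\label{eq:key}
e^{\pi i x\cdot\omega}\,V_g\phi_u(z)=e^{\pi i[u,z]}\,W(u-z).
\end{equation}
In particular, the left-hand side is real for $z\in\cH_u$.
\end{lemma}

\begin{proof}
Let $u=(a,b)$. By definition,
$$
V_g\phi_u(z)=\int_\Rd g(a-t)\,\overline{g(t-x)}\,e^{2\pi i(b\cdot(t-a/2)-\omega\cdot t)}\,dt .
$$
Substitute $t=s+\frac{a+x}2$. Then $a-t=\frac{a-x}2-s$ and $t-x=\frac{a-x}2+s$, while
$$
b\cdot\big(t-\tfrac a2\big)-\omega\cdot t=(b-\omega)\cdot s+\tfrac12[u,z]-\tfrac12\,x\cdot\omega .
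$$
This gives \eqref{eq:key}. Finally, $W$ is real, and $e^{\pi i[u,z]}=\pm1$ on $\cH_u$.
\end{proof}

\subsection{Ruling out equality up to a global phase}

The next fact is well known; compare \cite{HRT}. We include its proof.

\begin{lemma}\label{lem:eigen}
If $u\neq0$, then $\rho(u)$ has no eigenvector in $\ltd$. In particular, $\phi_0$ and $\phi_u$ are linearly independent.
\end{lemma}

\begin{proof}
Let $u=(a,b)$ and suppose that $\rho(u)h=ch$ with $h\neq0$. Taking norms gives $|c|=1$, so $|h(t-a)|=|h(t)|$ almost everywhere. If $a\neq0$, then $|h|^2$ has the same integral over each slab $\{t:n\leq a\cdot t/|a|^2<n+1\}$, $n\in\Z$. This contradicts $0<\|h\|_2<\infty$. If $a=0$, then $b\neq0$, and $h$ vanishes almost everywhere outside $\{t:e^{2\pi ib\cdot t}=c\}$. That set is a countable union of hyperplanes, so $h=0$, again a contradiction.
\end{proof}

\subsection{Implications for sampled STFT phase retrieval}\label{sec:implications}

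\begin{proof}[Proof of Theorems \ref{thm:explicit} and \ref{thm:main}]
Let $z=(x,\omega)\in\cH_u$. Since $\cH_0=\Rtd$, Lemma \ref{lem:real} shows that both
$$
r\coloneqq e^{\pi ix\cdot\omega}V_g\phi_0(z)\quad\text{and}\quad r'\coloneqq e^{\pi ix\cdot\omega}V_g\phi_u(z)
$$
are real. Hence
$$
|V_gf_+(z)|=|r+ir'|=|r-ir'|=|V_gf_-(z)|.
$$
The functions $f_+,f_-$ span the same space as $\phi_0,\phi_u$. This space is two-dimensional by Lemma \ref{lem:eigen}, so $f_+\nsim f_-$. This proves Theorem \ref{thm:explicit}, and Theorem \ref{thm:main} follows by Lemma \ref{lem:geometry}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cone}]
For integers $n\geq1$ we have $\cL\subseteq\cH_u\subseteq\cH_{nu}$, so $\phi_0\pm i\phi_{nu}\in\cN(g,\cL)$ by Theorem \ref{thm:explicit}. The span of $\cN(g,\cL)$ therefore contains the nonzero space $E=\mathrm{span}\{\phi_{nu}:n\geq1\}$. Since $\rho(u)\phi_{nu}=\phi_{(n+1)u}$, the operator $\rho(u)$ maps $E$ into itself. It has no eigenvector, so $E$ is infinite-dimensional.
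\end{proof}

\subsection{Separable lattices and real-valued functions}\label{sec:separable}

For the sets in Corollary \ref{cor:separable} we can take $\rho(u)$ to be a pure modulation. The counterexamples are then trigonometric multiples of $\phi_0(t)=g(-t)$, as in the Gaussian example of \cite{AW} and the real-valued examples of \cite{GL1,GL2}.

\begin{proof}[Proof of Corollary \ref{cor:separable}]
Choose $b\neq0$ such that $b\cdot x\in\Z$ for all $(x,\omega)\in\cL$. In the first case, with $\Lambda=B\Z^d$, take a row of $B^{-1}$. In the second case take $b=(q,0,\dots,0)$, where $q$ is a common denominator of the entries of $L$.

Put $u=(0,b)$. For all $n\in\Z$ we have $\cL\subseteq\cH_{nu}$ and $\phi_{nu}(t)=e^{2\pi inb\cdot t}g(-t)$. These functions are linearly independent, because a nonzero trigonometric polynomial in $b\cdot t$ vanishes only on countably many hyperplanes.

Let $\psi\neq0$ be a finite real linear combination of the $\phi_{nu}$ with $n\neq0$. Then $\phi_0$ and $\psi$ are linearly independent, and $e^{\pi ix\cdot\omega}V_g\psi(x,\omega)$ is real on $\cL$ by Lemma \ref{lem:real}. As in the proof of Theorem \ref{thm:explicit}, the two functions $\phi_0\pm i\psi$ are non-equivalent and have the same spectrogram on $\cL$.

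\textbf{Proof of (1).} The choice $\psi=\frac12(\phi_u+\phi_{-u})$ gives the pair
$$
\big(1\pm i\cos(2\pi b\cdot t)\big)\,g(-t),
$$
whose moduli agree at every $t$.

\textbf{Proof of (2).} For $n\geq1$, the choice $\psi=\frac12(\phi_{-nu}-\phi_{nu})$ gives the real-valued pair
$$
\big(1\pm\sin(2\pi nb\cdot t)\big)\,g(-t).
$$
Hence the span of $\cN_\R(g,\cL)$ contains the linearly independent functions $\sin(2\pi nb\cdot t)\,g(-t)$, $n\geq1$.
\end{proof}

\section{Conclusion}

The failure of STFT phase retrieval on lattices follows from the fact that the Wigner distribution of the window is real. The argument uses a single property of the sampling set: some nonzero linear function takes only integer values on it. The density and the symplectic geometry of a lattice are therefore irrelevant, in every dimension and for every window.

\section{Appendix}

\subsection{Lattices without symplectic structure}

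Let $\cJ=\left(\begin{smallmatrix}0&-I_d\\ I_d&0\end{smallmatrix}\right)$, so that $S$ is symplectic when $S^T\cJ S=\cJ$. Every set in \cite[Theorem 1.1]{GL2} is contained in some $S(\Rd\times\Lambda)$ with $S$ symplectic.

\begin{proposition}\label{prop:generic}
Let $d\geq2$. For Lebesgue almost every $L\in\GL_{2d}(\R)$, the lattice $L\Z^{2d}$ is contained in no set $S(\Rd\times\Lambda)$ with $S$ symplectic and $\Lambda\subseteq\Rd$ a lattice.
\end{proposition}

\begin{proof}
Suppose that $L\Z^{2d}\subseteq S(\Rd\times B\Z^d)$ with $S$ symplectic and $B\in\GL_d(\R)$. Let $\beta_1,\beta_2$ be the first two columns of $B^{-T}$, and put $v_j=S^{-T}(0,\beta_j)$. The function $z\mapsto v_j\cdot z$ is integer-valued on $S(\Rd\times B\Z^d)$. Hence $m_j=L^Tv_j$, $j=1,2$, are linearly independent vectors in $\Z^{2d}$. Inverting $S^T\cJ S=\cJ$ gives $S^{-1}\cJ S^{-T}=\cJ$, so $N=L^{-T}$ satisfies
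$$
(Nm_1)\cdot\cJ(Nm_2)=v_1\cdot\cJ v_2=(0,\beta_1)\cdot\cJ(0,\beta_2)=0 .
$$
For fixed linearly independent $m_1,m_2$, the left-hand side is a nonzero polynomial in the entries of $N$, since $Nm_1$ and $Nm_2$ can be prescribed freely. There are countably many pairs $(m_1,m_2)$, so $N$ lies in a fixed null set. The same holds for $L$, because $N\mapsto N^{-T}$ is a diffeomorphism of $\GL_{2d}(\R)$.
\end{proof}

\end{document}
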